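# Multiscale PAC-Bayes Bounds for Randomized Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the PAC-Bayes bound of London, Huang, Taskar and Getoor by replacing uniform collective stability with a weaker, multiscale condition. The new theorem implies theirs. It also covers exact MAP inference under independent Gumbel or Gaussian perturbations, without strong convexity, parameter tying or bounded features. For these predictors, the product of dependence and stability is replaced by the *sum* of dependence and a cut weight of the model graph, and the order in the cut weight is optimal. We also locate the threshold for generalization from one example of size $n$. If sets of $r$ nodes can be split at cost $\mathrm{O}(\sqrt r)$, as in planar graphs, the generalization gap is $\mathrm{O}(1/\sqrt{\ln\ln n})$. That rate is optimal under this cut condition, and with any larger exponent the gap need not vanish.

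## 1 Introduction

A perturb-and-MAP predictor adds random noise to the scores of a graphical model and returns the highest-scoring labeling [9, 19]. Each prediction thus takes one call to a combinatorial solver. The training set for such a model may consist of a few large structures, so one would like guarantees that improve with the size $n$ of an example as well as with the number $m$ of examples.

PAC-Bayes analysis [18] suits this setting, because it bounds the risk of a randomized predictor directly. Existing bounds for perturb-and-MAP, whether PAC-Bayesian [10] or based on Rademacher complexity [7], obtain their decay from $m$.

London et al. [15] proved a bound that also decays with $n$. Their generalization gap is at most

$$\|\mathbf\Theta_n^\pi\|_\infty\,(M+\lambda\beta)\sqrt{\frac{2\,\mathrm{KL}(\hat{\mathbb H}\|\mathbb H)+2\ln\frac2\delta}{mn}}. \tag{1}$$

Here $\mathbf\Theta_n^\pi$ measures dependence within an example, $M$ and $\lambda$ describe the loss, and $\beta$ bounds the effect of one input on the whole prediction. Later work allowed exceptional sets of inputs and hypotheses [16, 17]. Boll and Schnörr [3], building on Kontorovich and Raginsky [12], used a Wasserstein matrix and a separate sensitivity for each site; Li [13] gives a recent concentration bound of the same form. All of these results measure stability one site at a time. This is a poor fit for MAP inference, where one input can change many labels. Indeed, [15] assumes strong convexity in its application and names linear objectives as a direction for further work.

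We measure stability on windows of all lengths, and allow different components of the loss to be stable at different lengths. The resulting bound (Theorem 1) uses the same dependency matrix and implies Equation 1. For perturb-and-MAP it gives a gap of order

$$\big(\|\mathbf\Theta_n^\pi\|_\infty+W\big)\sqrt{\frac{\mathrm{KL}(\hat{\mathbb H}\|\mathbb H)+\ln\frac2\delta}{mn}},$$

where $W$ is computed from the edge weights of the model (Theorem 2). There are bounded-degree trees on which this is $\mathrm O(\ln n/\sqrt n)$, while worst-case single-site stability gives no better than $n^{-\epsilon}$. Theorems 3 and 4 treat planar models and give lower bounds.

The reason that noise helps is borrowed from statistical physics: independent random fields overwhelm a sufficiently weak boundary. This is the argument of Imry and Ma [11], made rigorous by Aizenman and Wehr [1]. In two dimensions, Chatterjee [4] bounded boundary effects by $(\ln\ln n)^{-1/2}$ for the ferromagnetic Ising model. Dario, Harel and Peled [5] obtained $(\ln\ln n)^{-1/4}$ for general spin systems with Gaussian fields. Our proof of Theorem 3 shares their use of convexity and many scales, and reaches the exponent $1/2$ in expectation without monotonicity.

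## 2 Preliminaries

We follow the notation of [15]. An example is $\mathbf Z=(Z_i)_{i=1}^n$, where $Z_i=(X_i,Y_i)\in\mathcal Z$, and $\hat{\mathbf Z}$ consists of $m$ independent copies of $\mathbf Z$. A hypothesis $h:\mathcal X^n\to\hat{\mathcal Y}^n$ has total loss

$$f_h(\mathbf z)\triangleq\sum_{i=1}^n\ell(y_i,h_i(\mathbf x)).$$

The empirical risk $L(h,\hat{\mathbf Z})$ is the sample average of $f_h/n$, and the risk is $\overline L(h)\triangleq\mathbb E f_h/n$. Given a prior $\mathbb H$ and a posterior $\hat{\mathbb H}$, we write

$$\mathrm{gap}(\hat{\mathbb H})\triangleq\Big|\mathop{\mathbb E}_{h\sim\hat{\mathbb H}}\big[\overline L(h)-L(h,\hat{\mathbf Z})\big]\Big|,\qquad D\triangleq\mathrm{KL}(\hat{\mathbb H}\|\mathbb H)+\ln\frac2\delta .$$

The *oscillation* of a function is its supremum minus its infimum. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Spaces are standard Borel, and the given functions are jointly Borel in all arguments, including $h$. The suprema and infima formed in the proofs are then semianalytic, hence universally measurable.

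Fix a permutation $\pi$ of the sites, and number the sites in that order.

### 2.1 Collective Stability

**Definition 1.** A function $f:\mathcal Z^n\to\mathbb R$ has *stability $b$ at scale* $B\in\mathbb N$ if $|f(\mathbf z)-f(\mathbf z')|\le b$ whenever $\mathbf z$ and $\mathbf z'$ agree outside a window of at most $2B-1$ consecutive sites.

The assumptions of [15] are as follows. Changing one input moves $h$ by at most $\beta$ in $\ell_1$. Changing a label moves $\ell$ by at most $M$. Finally, $\ell$ is $\lambda$-Lipschitz in the prediction. Together these give $f_h$ stability $M+\lambda\beta$ at scale 1.

Stability $b$ at scale 1 implies stability $(2B-1)b$ at scale $B$. This estimate can be very loose, since overwriting a whole window may do no more harm than overwriting one site.

### 2.2 Statistical Tools

Fix conditional kernels for the law of each $Z_i$ given its predecessors. For $i<j\le n$, let $\theta_{i,j}$ be the supremum of the total variation distance between the laws of $(Z_j,\dots,Z_n)$ given two prefixes of length $i$ that differ only at site $i$. Put $\theta_{i,i}=1$, and let all other entries be zero. These numbers form the dependency matrix $\mathbf\Theta_n^\pi$, and $\|\mathbf\Theta_n^\pi\|_\infty$ is its largest row sum.

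We assign a weight to each scale by subsampling the rows:

$$\rho_B\triangleq\max_i\sum_{r\ge1}\theta_{i,i+rB},\qquad \Lambda_B\triangleq\sqrt{\frac{\lceil n/B\rceil}{n}}\,\big(1+\sqrt B\,\rho_B\big).$$

Since $\theta_{i,j}$ is nonincreasing in $j>i$, we have $\rho_B\le\rho_1/B$. Hence $\Lambda_1=\|\mathbf\Theta_n^\pi\|_\infty$ and, for $B\le2n$,

$$\Lambda_B\le\sqrt2\Big(\frac1{\sqrt B}+\rho_B\Big)\le\sqrt2\Big(\frac1{\sqrt B}+\frac{\|\mathbf\Theta_n^\pi\|_\infty}{B}\Big). \tag{2}$$

**Definition 2.** A hypothesis $h$ has *multiscale stability* $(S,\varepsilon)$ if $f_h$ is a finite sum $f_*+\sum_B f_B$ such that:

1. each $f_B$ has stability $b_B$ at scale $B$, where $\sum_B b_B\Lambda_B\le S$;
2. $f_*$ has oscillation at most $\varepsilon n$.

## 3 PAC-Bayes Bounds

The following is our general bound. All proofs are in the appendices.

**Theorem 1.** *Let $m,n\ge1$ and $\delta\in(0,1)$. Suppose each $h$ has multiscale stability $(S_h,\varepsilon_h)$, with $S_h>0$ and a decomposition measurable in $h$. For every prior $\mathbb H$, with probability at least $1-\delta$, all posteriors $\hat{\mathbb H}$ satisfy*

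$$\mathrm{gap}(\hat{\mathbb H})\le\mathop{\mathbb E}_{h\sim\hat{\mathbb H}}[\varepsilon_h]+\sqrt{\mathop{\mathbb E}_{h\sim\hat{\mathbb H}}[S_h^2]}\;\sqrt{\frac{2D}{3mn}}. \tag{3}$$

Under the assumptions of [15], take $\varepsilon_h=0$ and use scale 1 only. This gives Equation 1 divided by $\sqrt3$. The better constant and the posterior average of $S_h^2$ come from a standard moment calculation. The new ingredient is the choice of scales.

That choice helps even under the original assumptions, since $\|\mathbf\Theta_n^\pi\|_\infty$ can be replaced by $\min_B(2B-1)\Lambda_B$. For example, suppose $\theta_{i,j}\le\min\{1,\tau^2/(j-i)^2\}$, where $1\le\tau\le n^{3/4}$. Summing a row gives $\mathrm O(\tau)$, whereas $B=\lceil\tau^{4/3}\rceil$ gives $\mathrm O(\tau^{2/3})$.

Blocking is a classical device, and Paulin [20] gives a concentration inequality whose coefficients concern changes to entire blocks. Estimating such coefficients by adding single-site ones costs order $B\rho_B$. Our weight $\Lambda_B$ contains $\sqrt B\rho_B$ instead. This saving is what makes dependence and cut weight enter additively below.

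## 4 Application to Perturbation Methods

Let $([n],\mathcal E)$ be a graph, and let each $\mathcal A_i$ be a nonempty compact subset of the probability simplex on $q$ labels. A model consists of potentials $\psi_i$ and $\psi_{ij}$ that are continuous in the predictions. It predicts

$$\hat{\mathbf y}(\mathbf x,\gamma)\triangleq\mathop{\arg\max}_{\hat{\mathbf y}\in\prod_i\mathcal A_i}\ \sum_i\psi_i(x_i,\hat y_i)+\sum_{\{i,j\}\in\mathcal E}\psi_{ij}(x_i,x_j,\hat y_i,\hat y_j)+\langle\gamma,\hat{\mathbf y}\rangle. \tag{4}$$

The $nq$ entries of $\gamma$ are i.i.d. standard Gumbel or standard Gaussian variables; other noise levels amount to rescaling the potentials. When $\mathcal A_i$ is the vertex set of the simplex, Equation 4 is exact MAP inference. The local LP relaxation is also covered, by maximizing out the edge marginals.

We take the loss to be $\ell(y,\hat y)=\ell_0+\langle v(y),\hat y\rangle$ with $\|v(y)\|_2\le1$. The Hamming loss has this form, as does any loss on finitely many labels after scaling. We identify the model with $h(\mathbf x)\triangleq\mathbb E_\gamma\hat{\mathbf y}(\mathbf x,\gamma)$. Since the loss is affine, $\mathrm{gap}(\hat{\mathbb H})$ is exactly the gap of the Gibbs predictor that draws a model from $\hat{\mathbb H}$, draws $\gamma$, and solves Equation 4.

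The *weight* of an edge is the oscillation of $\psi_{ij}$ in $(\hat y_i,\hat y_j)$, maximized over the inputs. No bound is placed on the unary potentials.

**Definition 3.** A *dissection* is a recursive splitting of $[n]$ into two parts, continued down to singletons. Let $\mathcal P_k$ be the partition formed by its maximal sets of size at most $2^k$. For $k\ge1$, let $W_k(h)$ be the maximum, over $I\in\mathcal P_k$, of the total weight of edges inside $I$ that join different parts of $\mathcal P_{k-1}$. The *cut weight* is $W(h)\triangleq\sum_kW_k(h)$. The dissection is *aligned* if all its sets are intervals in the order $\pi$.

**Theorem 2.** *Fix an aligned dissection. For every prior on models of the form (4), with probability at least $1-\delta$, all posteriors satisfy*

$$\mathrm{gap}(\hat{\mathbb H})\le25\left(\|\mathbf\Theta_n^\pi\|_\infty+\sqrt{\mathop{\mathbb E}_{h\sim\hat{\mathbb H}}[W(h)^2]}\right)\sqrt{\frac D{mn}}. \tag{5}$$

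Suppose degrees and edge weights are bounded, and dissect the graph along balanced separators. Bounded treewidth then gives $W_k=\mathrm O(1)$, so $W=\mathrm O(\ln n)$. If subgraphs on $r$ nodes have separators of size $\mathrm O(r^s)$, with $0<s<1/2$, then $W=\mathrm O(n^s)$. Alignment is automatic for a chain in its natural order. For independent sites it costs nothing, because $\pi$ may be chosen to fit the dissection.

Applying Equation 1 to the noise-averaged predictor does not give these rates.

**Proposition 1.** *For every $\epsilon>0$ there are exact MAP models on arbitrarily large trees, with bounded degrees and edge weights, having the following property. Under the Hamming loss, at least half of the sites can each change $f_h$ by $\Omega(n^{1/2-\epsilon})$.*

For these models, with independent sites and fixed $m$ and $D$, Equation 1 is $\Omega(n^{-\epsilon})$. The same is true if the largest single-site oscillation is replaced by the root mean square of these oscillations over sites, as in [3]. Equation 5 is $\mathrm O(\ln n/\sqrt n)$.

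Planar graphs, including image grids, have separators of size $\mathrm O(\sqrt r)$ [14]. With bounded degrees and edge weights this gives $W_k=\mathrm O(2^{k/2})$, and Equation 5 just fails to decay with $n$. The remainder term in Definition 2 handles this case.

**Theorem 3.** *Fix any dissection, aligned or not, and an integer $R\ge2$. Let $J(h)\triangleq\max_k2^{-k/2}W_k(h)$. For every prior on models of the form (4), with probability at least $1-\delta$, all posteriors satisfy*

$$\mathrm{gap}(\hat{\mathbb H})\le C\,\frac{1+\mathbb E_{h\sim\hat{\mathbb H}}[J(h)]}{\sqrt{\ln R}}+2^{R+1}\|\mathbf\Theta_n^\pi\|_\infty\sqrt{\frac D{mn}}. \tag{6}$$

Take $R=\lfloor\frac18\log_2n\rfloor$. If $J$ is bounded and $\|\mathbf\Theta_n^\pi\|_\infty^2D\le m\sqrt n$, the gap is $\mathrm O(1/\sqrt{\ln\ln n})$. Thus perturb-and-MAP on a bounded-degree planar graph generalizes from one example at every fixed interaction strength, whether the interactions are attractive or repulsive.

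The next theorem shows that the order in $W$, the double logarithm and the exponent $1/2$ cannot be improved.

**Theorem 4.** *Let $n\ge8$ be a power of two, and use the dissection into dyadic intervals. In each case below there is a two-label model $h$, with Hamming loss and independent sites, such that $\overline L(h)-L(h,\hat{\mathbf Z})$ reaches the stated level with probability at least $c$.*

*(a) For any $m$ and any power of two $2\le B\le n$: an exact MAP model with $W\le C\sqrt B$, and level $c\sqrt{B/(mn)}$.*

*(b) For $m=1$: a model with $W_k\le2^{k/2}$, and level $c/\sqrt{\ln\ln n}$.*

*(c) For $m=1$ and any $s>1/2$: an exact MAP model with $W_k\le C_s2^{sk}$, where $C_s$ depends only on $s$, and level $c$.*

These lower bounds concern the classes defined by cut weights. The constructions have unbounded degrees and edge weights, and (b) uses fractional sets $\mathcal A_i$. We do not determine the optimal rate for grids with bounded edge weights, nor whether the factor $\ln n$ is needed for trees.

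## A Proof of Theorem 1

Say that a centered random variable $A$ has *width* $a$ if $\ln\mathbb Ee^{uA}\le u^2a^2/8$ for all real $u$. We use three standard facts:

- A centered variable confined to an interval of length $a$ has width $a$ (Hoeffding's lemma).
- Widths add under arbitrary sums (Hölder's inequality).
- Squared conditional widths add along a martingale.

We also use Goldstein's theorem [8]. Any two laws on $\mathcal Z^k$ have a coupling $(\mathbf U,\mathbf U')$ such that, simultaneously for all $j$, the probability of $\mathbf U_{j:k}\ne\mathbf U'_{j:k}$ equals the total variation distance between the laws of these two tails.

**Lemma 1.** *If $f$ has stability $b$ at scale $B$, then $f(\mathbf Z)-\mathbb Ef$ has width $\sqrt n\,b\Lambda_B$.*

*Proof.* Reveal $\mathbf Z$ in $\lceil n/B\rceil$ consecutive blocks of length $B$, the last possibly shorter. Consider the block starting at site $s$, and condition on all earlier sites. Let $g$ be the infimum of $f$ over the coordinates in the window $[s,s+2B-2]\cap[n]$. Then $0\le f-g\le b$. Moreover, $g$ ignores this window and has stability $b$ at scale $B$.

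The increment of the Doob martingale of $f$ over the block is the sum of the increments for $f-g$ and for $g$. The first has width $b$.

For the second, reveal the block one site at a time. Take a site $i$ in the block and two prefixes of length $i$ that differ only at $i$. Couple their continuations by Goldstein's theorem. Divide the sites after the window into runs of length $B$. The $r$-th run starts at $s+(r+1)B-1\ge i+rB$, so it contains a disagreement with probability at most $\theta_{i,i+rB}$. Each run with a disagreement changes $g$ by at most $b$. The two conditional means of $g$ therefore differ by at most $b\rho_B$.

Each single-site increment of $g$ thus has conditional width $b\rho_B$, and the block increment of $g$ has width $\sqrt B\,b\rho_B$. The block increment of $f$ has conditional width $b(1+\sqrt B\rho_B)$. Adding squared widths over the blocks proves the lemma. ∎

Let $A_h$ be the expectation of $(f_h-f_*)/n$ minus its sample average. By Lemma 1, each example contributes a variable of width $S_h/\sqrt n$. By independence, $A_h$ has width $S_h/\sqrt{mn}$. So $U_h\triangleq2\sqrt{mn}\,A_h/S_h$ satisfies $\mathbb Ee^{uU_h}\le e^{u^2/2}$. With $G$ an independent standard Gaussian,

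$$\mathbb Ee^{3U_h^2/8}=\mathbb Ee^{\sqrt{3/4}\,GU_h}\le\mathbb Ee^{3G^2/8}=2.$$

By Fubini's theorem and Markov's inequality, $\mathbb E_{h\sim\mathbb H}\,e^{3U_h^2/8}\le2/\delta$ with probability at least $1-\delta$. On this event, the change of measure inequality $\mathbb E_{\hat{\mathbb H}}\phi\le\mathrm{KL}(\hat{\mathbb H}\|\mathbb H)+\ln\mathbb E_{\mathbb H}e^\phi$ [6] gives $\mathbb E_{\hat{\mathbb H}}U_h^2\le8D/3$ for every posterior. By Cauchy–Schwarz,

$$\mathbb E_{\hat{\mathbb H}}|A_h|\le\sqrt{\mathbb E_{\hat{\mathbb H}}S_h^2}\,\sqrt{\frac{2D}{3mn}}.$$

The term $f_*$ contributes at most $\varepsilon_h$ to the gap of $h$, which proves Equation 3. ∎

## B Proof of Theorem 2

We first record how the noise responds to a shift.

**Lemma 2.** *Let $\mathbf v$ be a vector and $s\in\mathbb R$.*

1. *If $G$ has oscillation at most $b$, then $|\mathbb EG(\gamma+s\mathbf v)-\mathbb EG(\gamma)|\le|s|\,b\|\mathbf v\|_2/2$.*
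2. *If $\|s\mathbf v\|_\infty\le1/4$, then $\mathbb EG(\gamma+s\mathbf v)\le e^{s^2\|\mathbf v\|_2^2}\sqrt{\mathbb EG(\gamma)^2}$.*

*Proof.* Let $p$ be the density of $\gamma$. The entries of $\nabla\ln p(\gamma)$ are $-\gamma_j$ in the Gaussian case and $e^{-\gamma_j}-1$ in the Gumbel case. They are independent, with mean 0 and variance 1. Integrating along the shift bounds the total variation distance between $\gamma$ and $\gamma+s\mathbf v$ by

$$\tfrac{|s|}2\,\mathbb E|\langle\mathbf v,\nabla\ln p(\gamma)\rangle|\le|s|\|\mathbf v\|_2/2.$$

This proves the first claim.

Shifting one coordinate by $u$ gives a likelihood ratio with second moment $e^{u^2}$ or $(1-(1-e^{-u})^2)^{-1}$, respectively. Both are at most $e^{2u^2}$ for $|u|\le1/4$. Cauchy–Schwarz proves the second claim. ∎

Fix a model with $W<\infty$, and put $\mathbf v\triangleq(v(y_i))_{i=1}^n$. For $I\subseteq[n]$, keep only the nodes of $I$ and the edges inside $I$ in Equation 4. Let $V_I(\gamma)$ be the optimal value and $\hat{\mathbf y}^I$ a maximizer. The function $V_I$ is convex and Lipschitz, and every maximizer is a subgradient. Hence the maximizer is almost surely unique and equals $\nabla V_I$. Dominated convergence gives the familiar identity (see, e.g., [2])

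$$F_I(\mathbf z_I)\triangleq\mathbb E_\gamma\langle\mathbf v_I,\hat{\mathbf y}^I\rangle=\frac{d}{ds}\,\mathbb E_\gamma V_I(\gamma+s\mathbf v)\Big|_{s=0}.$$

Note that $|F_I|\le|I|$ and $f_h=n\ell_0+F_{[n]}$.

Let $I\in\mathcal P_k$, and let $I'$ range over the parts of $\mathcal P_{k-1}$ inside it. The objective for $I$ differs from the sum of the objectives for the $I'$ by edges of total weight at most $W_k$. So $V_I-\sum_{I'}V_{I'}$ has oscillation at most $W_k$ as a function of $\gamma$. Since $\|\mathbf v_I\|_2\le2^{k/2}$, Lemma 2 gives

$$|E_{k,I}|\le\tfrac12W_k2^{k/2},\qquad\text{where } E_{k,I}\triangleq F_I-\sum_{I'}F_{I'}. \tag{7}$$

If $|I|\le2^{k-1}$, then $I\in\mathcal P_{k-1}$ and $E_{k,I}=0$.

Let $K=\lceil\log_2n\rceil$, and let $k_0$ be the least $k\ge0$ with $2^k\ge\min\{W^2,n\}$. Telescoping gives

$$F_{[n]}=\sum_{I\in\mathcal P_{k_0}}F_I+\sum_{k=k_0+1}^K\ \sum_{I\in\mathcal P_k}E_{k,I}.$$

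We now use alignment. A window of fewer than $2^{k_0+1}$ sites meets parts of $\mathcal P_{k_0}$ of total size at most $4\cdot2^{k_0}$. So the first sum has stability $8\cdot2^{k_0}$ at scale $2^{k_0}$. A window of fewer than $2^{k+1}$ sites meets at most five disjoint intervals longer than $2^{k-1}$. By Equation 7, the sum at level $k$ has stability $5W_k2^{k/2}$ at scale $2^k$.

Write $T=\|\mathbf\Theta_n^\pi\|_\infty\ge1$. By Equation 2, the weighted sum of these stabilities is at most

$$8\sqrt2\,\big(2^{k_0/2}+T\big)+5\sqrt2\sum_{k=k_0+1}^KW_k\big(1+T2^{-k/2}\big).$$

We have $2^{k_0/2}\le1+\sqrt2\,W$. If $k_0<K$, then $2^{k_0/2}\ge W$, so $\sum_{k>k_0}W_k2^{-k/2}\le1$. The display is therefore at most $30(T+W)$.

Apply Theorem 1 with $S_h=30(T+W(h))$ and $\varepsilon_h=0$. Minkowski's inequality and $30\sqrt{2/3}<25$ give Equation 5. ∎

## C Proof of Theorem 3

Fix a model with $J<\infty$ and an example $\mathbf z$. A *boundary condition* for $I$ assigns arbitrary inputs and feasible predictions to the sites outside $I$. Let $p_I^+(\gamma)$ and $p_I^-(\gamma)$ be the supremum and infimum of $\langle\mathbf v_I,\hat{\mathbf y}_I\rangle$, over all boundary conditions and all maximizers of Equation 4 with the outside held fixed. They depend only on $(\mathbf z_I,\gamma_I)$ and lie in $[-|I|,|I|]$.

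A maximizer on $I$ restricts to a maximizer on any subset, for some boundary condition. Hence, for any partition of $I$ into sets $I'$,

$$\sum_{I'}p_{I'}^-\le p_I^-\le p_I^+\le\sum_{I'}p_{I'}^+. \tag{8}$$

It follows that

$$d_k\triangleq\frac1n\sum_{I\in\mathcal P_k}\mathbb E_\gamma[p_I^+-p_I^-]\in[0,2]$$

is nonincreasing in $k$. We claim that, uniformly in $\mathbf z$,

$$d_R\le C(1+J)/\sqrt{\ln R}. \tag{9}$$

This suffices. Indeed, $g\triangleq\sum_{I\in\mathcal P_R}\mathbb E_\gamma p_I^-$ has stability $2^{R+1}$ at scale 1, and $0\le F_{[n]}-g\le nd_R$ by Equation 8. Theorem 1 then gives Equation 6.

To prove Equation 9, fix $k<k'$ and $0<s\le1/4$. For $I\in\mathcal P_{k'}$, let $U_I$ be the total weight of the edges leaving $I$. At most $n2^{1-l}$ parts of $\mathcal P_l$ are split in $\mathcal P_{l-1}$, so

$$\sum_{I\in\mathcal P_{k'}}U_I\le2\sum_{l>k'}n2^{1-l}J2^{l/2}\le10Jn2^{-k'/2}. \tag{10}$$

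Let $\hat{\mathbf y}$ be a maximizer on $I$ for $\gamma$, and $\hat{\mathbf y}'$ a maximizer for $\gamma+s\mathbf v$, under possibly different boundary conditions. Add the two inequalities that express their optimality. The internal terms cancel, leaving $s\langle\mathbf v_I,\hat{\mathbf y}-\hat{\mathbf y}'\rangle\le2U_I$. Thus

$$p_I^+(\gamma)-p_I^-(\gamma+s\mathbf v)\le2U_I/s. \tag{11}$$

Let $P_I^\pm$ be the sum of $p_{I'}^\pm$ over the parts $I'\in\mathcal P_k$ inside $I$, and define

$$N_I\triangleq(P_I^+-p_I^+)+(p_I^--P_I^-).$$

Both summands are nonnegative by Equation 8. Also $N_I\le2|I|$ and $\sum_I\mathbb EN_I=n(d_k-d_{k'})$. Equation 11 gives

$$P_I^+(\gamma)-P_I^-(\gamma+s\mathbf v)\le N_I(\gamma)+N_I(\gamma+s\mathbf v)+2U_I/s. \tag{12}$$

By the first part of Lemma 2, applied to each $I'$,

$$\mathbb EP_I^-(\gamma+s\mathbf v)\le\mathbb EP_I^-(\gamma)+s2^{k/2}|I|.$$

By the second part, both $\mathbb EN_I(\gamma)$ and $\mathbb EN_I(\gamma+s\mathbf v)$ are at most $e^{s^22^{k'}}\sqrt{2|I|\,\mathbb EN_I(\gamma)}$. Take expectations in Equation 12 and sum over $I$. Cauchy–Schwarz and Equation 10 yield

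$$d_k\le s2^{k/2}+\frac{20J}{s2^{k'/2}}+3e^{s^22^{k'}}\sqrt{d_k-d_{k'}}. \tag{13}$$

Let $j=\lfloor\sqrt R\rfloor$. Some $k\in\{0,j,\dots,(j-1)j\}$ satisfies $d_k-d_{k+j}\le2/j$. Set $k'=k+j$, $a=\frac12\sqrt{\ln j}$ and $s=a2^{-k'/2}$. Once $R$ exceeds an absolute constant, $0<s\le1/4$, and Equation 13 gives

$$d_R\le d_k\le a2^{-j/2}+\frac{20J}a+5j^{-1/4}.$$

This implies Equation 9. For smaller $R$, it follows from $d_R\le2$. ∎

## D Proofs of Theorem 4 and Proposition 1

Both proofs use max-product recursion on a tree with spins $\sigma_i=\pm1$. Write $[H]_a$ for $H$ clipped to $[-a,a]$. For $a\ge0$,

$$\max_{\sigma'=\pm1}(H\sigma'+a\sigma\sigma')=\max\{|H|,a\}+[H]_a\,\sigma. \tag{14}$$

So eliminating a child with field $H$ adds $[H]_a$ to its parent's field. The optimal child spin is $\operatorname{sign}(H+a\sigma)$. It is nondecreasing in $\sigma$, and equals $\sigma$ when $|H|<a$.

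### D.1 Proof of Theorem 4

Fix $B=2^K\le n$, an amplitude $\alpha\in(0,1]$, and numbers $t_1,\dots,t_K\ge1$. Put $a_k=t_k2^{k/2}$. The feasible predictions are

$$\hat y_i=\Big(\frac{1+\alpha\sigma_i}2,\frac{1-\alpha\sigma_i}2\Big),\qquad\sigma_i=\pm1,$$

so $\alpha=1$ is exact MAP. The true label is always the first one, and the loss is $(1-\alpha\sigma_i)/2$. The inputs $X_i$ are i.i.d. with the law of $\gamma_{i,1}-\gamma_{i,2}$.

The unary potential is $\frac\alpha2x_i\sigma_i$. For each dyadic interval of length $2^k$, $1\le k\le K$, join the first sites of its two halves by an edge with potential $\frac\alpha2a_k\sigma\sigma'$. The graph consists of $n/B$ trees, with $W_k=\alpha a_k$ for $k\le K$ and $W_k=0$ afterwards.

Consider one tree. Up to a constant and the factor $\alpha/2$, its perturbed objective has couplings $a_k$ and fields $\xi_i=X_i+\gamma_{i,1}-\gamma_{i,2}$. Let $H_I$ be the field at the first site of a dyadic interval $I$ after its other sites are eliminated. By Equation 14,

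$$H_{\{i\}}=\xi_i,\qquad H_I=H_{I_1}+[H_{I_2}]_{a_k},$$

where $I$ has length $2^k$ and halves $I_1,I_2$.

These fields are symmetric, and clipping a symmetric variable cannot increase its moment generating function. By induction, $\mathbb Ee^{uH_I}\le(\mathbb Ee^{u\xi_1})^{|I|}\le e^{Cu^2|I|}$ for $|u|\le1/2$. Hence $\mathbb EH_I^4\le C|I|^2$, and Chernoff's bound gives

$$\mathbb P\{|H_{I_2}|\ge a_k\}\le2\eta_k^4,\qquad\eta_k\triangleq\exp\big(-c\min\{t_k^2,\ t_k2^{k/2}\}\big).$$

Put $\eta=\sum_k\eta_k$. Let $H$ be the field at the root, $\Xi=\sum_i\xi_i$, and $\bar\sigma$ the average optimal spin in the tree.

The clipping errors at level $k$ are independent and symmetric. By Cauchy–Schwarz, each has second moment at most $C2^k\eta_k^2$. Summing within each level and then over levels gives $\|H-\Xi\|_{L^2}\le C\eta\sqrt B$.

The path from any site to the root uses at most one edge of each level. So the site's spin differs from $\operatorname{sign}H$ with probability at most $2\eta$, and $\|\bar\sigma-\operatorname{sign}H\|_{L^2}\le C\sqrt\eta$. Therefore

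$$\mathbb E[\bar\sigma\,\Xi]\ge\mathbb E|\Xi|-2\mathbb E|H-\Xi|-C\sqrt{\eta B}\ge c\sqrt B,$$

provided $\eta$ is below a small absolute constant. Here we used $\mathbb E|\Xi|\ge c\sqrt B$, which follows from the second and fourth moments of $\Xi$.

Let $g(\mathbf X)=\mathbb E_\gamma\bar\sigma$. The inputs and the noise differences enter $\xi$ exchangeably, so $\mathbb E[g(\mathbf X)\sum_iX_i]=\frac12\mathbb E[\bar\sigma\,\Xi]$. Cauchy–Schwarz gives $\mathbb Eg^2\ge c$. Moreover, $g(\mathbf X)$ is symmetric and bounded by 1.

Now $\overline L(h)-L(h,\hat{\mathbf Z})$ is $\alpha/2$ times the average of $mn/B$ independent copies of $g(\mathbf X)$. Apply the Paley–Zygmund inequality to its square and use symmetry. This shows that it is at least $c\alpha\sqrt{B/(mn)}$ with probability at least $c$.

It remains to choose the parameters. In each case, a large enough $t$, independent of $n$, makes $\eta$ as small as required.

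(a) Take $\alpha=1$ and $t_k=t(K-k+1)$. Then $\eta\le\sum_{r\ge1}e^{-ctr}$ and $W\le Ct\sqrt B$.

(b) Take $B=n$, $t_k=t\sqrt{\ln K}$ and $\alpha=1/t_k$. Then $\eta\le K^{1-ct^2}+\sum_{k\ge1}e^{-ct2^{k/2}}$ and $W_k\le2^{k/2}$.

(c) Take $B=n$, $\alpha=1$ and $t_k=t2^{(s-1/2)k}$, with $t$ depending on $s$. Then $\eta\le\sum_{k\ge1}e^{-ct_k}$ and $W_k\le t2^{sk}$. ∎

### D.2 Proof of Proposition 1

Take the complete $d$-ary tree of depth $r$, with inputs $x_i=(u_i,e_i)\in\mathbb R\times\{0,1\}$ and score

$$\sum_iu_i\sigma_i+\sum_{i\ne\mathrm{root}}e_i\sigma_i\sigma_{\mathrm{parent}(i)}.$$

All true labels are $+1$. The noise adds independent symmetric fields $\zeta_i$ with a continuous positive density.

Fix a leaf $o$; at least half of the sites are leaves. Set $u_i=0$ for $i\ne o$. Use the switches $e_i$ to detach all side branches from the path between $o$ and the root, except those at the root itself. Leave all other edges on. Sending $u_o$ to $\pm\infty$ forces $\sigma_o=\pm1$. By Equation 14, raising $\sigma_o$ lowers no other spin.

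Let $w$ be a leaf in another branch of the root; there are at least $d^r/2$ of these. Eliminate the subtrees hanging from the path between $o$ and $w$. The $2r$ path nodes other than $o$ then carry independent symmetric fields. At $r$ of them the field is just $\zeta_i$. At the other $r$, it is $\zeta_i$ plus at most $d$ i.i.d. symmetric messages in $[-1,1]$.

A sum of an even number of these messages has the law of $A-A'$, where $A$ and $A'$ are i.i.d. with variance at most $d$. By Chebyshev's inequality, $\mathrm O(\sqrt d)$ unit intervals carry half the mass of $A$. Cauchy–Schwarz then gives $\mathbb P\{|A-A'|\le1\}\ge c/\sqrt d$. Allowing for one more message and for $\zeta_i$, the field lies in $(-1,1)$ with probability at least $c/\sqrt d$.

Suppose all $2r$ fields lie in $(-1,1)$, and condition on their magnitudes. At least one of the $4^r$ equally likely sign patterns keeps every partial sum, starting from $w$, inside $(-1,1)$: choose each sign to oppose the current sum. For that pattern Equation 14 gives $\sigma_w=\sigma_o$, for either value of $\sigma_o$.

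So $w$ flips with $o$ with probability at least $(c/\sqrt d)^r$. Summing over $w$, the oscillation of $f_h$ at site $o$ is at least $\frac12(c\sqrt d)^r$. Since $d^r\le n\le2d^r$, this is $\Omega(n^{1/2-\epsilon})$ when $d$ is a large enough constant. ∎
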